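# The Minimax Rate of Counterfactual Prediction in Offline Inverse RL and Dynamic Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic discrete choice (DDC) models, equivalently offline maximum-entropy inverse reinforcement learning (IRL), are estimated in order to predict what agents would do if their payoffs changed. We determine how accurately this can be done from $N$ observed transitions, assuming only that a function class $\mathcal F$ contains the welfare effect of the change. Up to logarithmic factors, the minimax error is
$$\left(\frac{\log|\mathcal F|}{(1-\beta)N}\right)^{1/\max\{2,\,q^*\}}.$$
The exponent $q^*$ is an explicit function of the discount factor $\beta$ and of the range $B$ of the intervention's present value. As $\beta\to1$, it converges to the solution of $q-1/q+2\log q=B$. Root-$N$ prediction is therefore possible at every discount factor if and only if $B\le 3/2+2\log2$. The same exponent governs counterfactual choice probabilities and outcomes such as demand. Our estimator uses no reward estimate, anchor action or transition model, and needs neither coverage nor Bellman completeness. The lower bound holds even when the reward is known. The key insight is that, after a change of scale, the counterfactual Bellman operator contracts in $L^q$ under the *observed* policy exactly when $q\ge q^*$.

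## 1 Introduction

A firm considering a loyalty discount, or a regulator considering a subsidy, must predict the response of forward-looking agents from data collected before the change. DDC estimation and offline IRL approach this in two steps. They first recover the reward, and then solve the agent's problem under the modified reward.

Kang, Yoganarasimhan and Jain (2025) give a transition-free method, GLADIUS, for the first step. For the second, they suggest relabelling the logged transitions and running an offline RL routine, and they leave this step without a guarantee. It faces two obstacles. The intervention drives agents toward states that are rare in the data. Moreover, even with good coverage, a realizable value class does not in general make offline RL tractable (Foster et al., 2021). This leads to the question:

> *How accurately can the effect of a payoff change be predicted from observed transitions under realizability alone, and how large can the change be before the root-$N$ rate is lost?*

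**Our contributions.** We answer this question with matching upper and lower bounds (Theorem 15).

- We show that the counterfactual Bellman operator, on a suitable scale, is an $L^q$ contraction under the observed policy if and only if $q\ge q^*(B,\beta)$ (Theorem 5). This yields an error inequality whose constants do not depend on the state space (Theorem 9).
- We give a single-pass algorithm, CORAL, that attains the optimal exponent for welfare, choice probabilities and outcomes (Theorems 11 and 12). Below the threshold, it has a gradient version that converges from any initialization (Theorem 13).
- We show that no estimator has a better exponent, even one that is given the reward and the observed policy (Theorem 14). For payoff counterfactuals, solving the IRL problem exactly does not improve the minimax rate.

For scale, take $\beta=0.95$. A subsidy of at most $0.144$ logit units per period can be evaluated at the rate $N^{-1/2}$. For a subsidy of $0.5$ units, $q^*\approx6.4$, and the best guaranteed rate is about $N^{-0.16}$.

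Section 2 reviews related work and Section 3 sets up the problem. Section 4 develops the contraction framework, Section 5 presents the algorithm, and Section 6 states the guarantees. Longer proofs are in the Appendix.

## 2 Related works

Table 1 lists the main conditions that earlier guarantees add to realizability.

| Method | Target | Main additional conditions |
|---|---|---|
| Kang et al. (2025) | Reward and $Q^*$ | Anchor action, Jacobian conditioning |
| Hao et al. (2026) | Value in a new environment | Anchor, coverage, realizable dual classes |
| Xie and Jiang (2021) | Optimal value | Coverage of all transition distributions |
| Uehara et al. (2023) | Soft-optimal value | Partial coverage, realizable dual class |
| van der Laan and Kallus (2025) | Soft-optimal value | Occupancy-ratio estimates, class regularity |
| **This paper** | Effect of a payoff change | Data from the observed policy; the rate depends on $B$ |

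*Table 1: Comparison of guarantees.*

### 2.1 Dynamic discrete choice literature

The model is due to Rust (1987). Its reward is identified only after a normalization (Hotz and Miller, 1993; Magnac and Thesmar, 2002). The effect of a known additive payoff change is identified without one (Aguirregabiria, 2010; Kalouptsidi et al., 2021). Our Lemma 1 restates this fact. Van der Laan, Bibaut and Kallus (2025) develop root-$N$ inference for counterfactual values, assuming that state and transition densities are bounded above and below and that nuisance functions are estimated fast enough. We ask what is attainable without such conditions.

### 2.2 Offline reinforcement learning literature

Our problem is equivalent to value estimation in KL-regularized offline RL with the behavior policy as reference. Closest to us, Liu (2026) shows that under stochastic transitions the likelihood ratio of the optimal policy to the reference policy can be unbounded. That paper also shows that the reference still covers the optimum's path events up to a power law, and that in a range of temperatures this permits learning with polynomially many samples. Lemma 7 is a coverage bound of this kind, and we claim no priority for the phenomenon. Coverage alone, however, does not give learnability from one-step data under realizability. To our knowledge, the contraction theorem and the resulting minimax rate are new.

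Tsitsiklis and Van Roy (1997) use on-policy contraction for policy evaluation. Van der Laan and Kallus (2025) prove a local contraction for soft control under the *optimal* policy's occupancy. Ours is global and holds under the data distribution. Mehrabi and Wager (2024) obtain slower-than-root-$N$ rates for evaluating a fixed policy under weak overlap.

We borrow several tools. The exponential moment equation appears in Garg et al. (2023). Critics built from comparisons between candidates appear in Xie and Jiang (2021) and van der Laan, Syrgkanis and Kallus (2026). Section 4 follows the special-function method of Burkholder (1984), with a convexity argument from optimal transport (Dolbeault et al., 2009). The algorithm combines defensive forecasting (Vovk et al., 2005) with the multiplicative update of Cesa-Bianchi et al. (2007).

## 3 Problem set-up and backgrounds

### 3.1 Setup

Consider an MDP $(\mathcal S,\mathcal A,P,\nu_0,r,\beta)$ with a measurable state space, finitely many actions and a bounded reward. All functions are measurable, and logarithms are natural. We take $\beta\in[1/2,1)$ to keep constants uniform. For smaller $\beta$, the same proofs work with constants depending on $\beta$.

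Write $Pv(s,a)=\mathbb E[v(s')\mid s,a]$. The agent follows the logit, or soft-optimal, policy:
$$Q^*=r+\beta PV^*,\qquad V^*(s)=\log\sum_a e^{Q^*(s,a)},\qquad \pi^*(a\mid s)=e^{Q^*(s,a)-V^*(s)}.$$
Let $d^*$ be the law of $(s_t,a_t,s_{t+1})$ under $\pi^*$, started from $\nu_0$, at an independent time with $\Pr(t)=(1-\beta)\beta^t$. We write $\mathbb E_*$ for its expectation. It satisfies
$$\mathbb E_*g(s)=(1-\beta)\,\mathbb E_{\nu_0}g+\beta\,\mathbb E_*g(s').\tag{1}$$
Conditional expectations given $s$ always draw $a$ from $\pi^*$.

**Assumption 1 (Data).** We observe $N$ independent triples $o_t=(s_t,a_t,s_t')$ from $d^*$.

Sampling from a stationary distribution is a special case.

**Assumption 2 (Intervention).** The reward changes to $r+\Delta$, where $\Delta:\mathcal S\times\mathcal A\to[0,(1-\beta)B]$. The analyst knows $\Delta$, $B>0$ and $\beta$.

Any bounded change has this form after adding a constant. We call $B$ the *stake*. Let $Q^{\rm cf}$, $V^{\rm cf}$, $\pi^{\rm cf}$ and $\mathbb E_{\rm cf}$ denote the objects above under the new reward.

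**Definition 1 (Counterfactual prediction).** The targets are the welfare effect $W=V^{\rm cf}-V^*$, the choice probabilities $\pi^{\rm cf}$, and, for a known outcome $\chi:\mathcal S\times\mathcal A\to[0,1]$,
$$Y(s)=(1-\beta)\,\mathbb E_{\pi^{\rm cf}}\Big[\sum_{t\ge0}\beta^t\chi(s_t,a_t)\,\Big|\,s_0=s\Big].$$

### 3.2 Identification

Let $\mathcal X$ be the disjoint union of $\mathcal S$ and $\mathcal S\times\mathcal A$. Extend the targets to $\mathcal X$ by $W(s,a)=PW(s,a)$ and $Y(s,a)=PY(s,a)$. For functions $w,e$ on $\mathcal X$, define
$$\rho_w(s,a)=\exp\{\Delta(s,a)+\beta w(s,a)-w(s)\},$$
$$\|e\|_q^q=\mathbb E_{\nu_0}|e(s)|^q+\mathbb E_*|e(s)|^q+\mathbb E_*|e(s,a)|^q.$$
Put $\rho=\rho_W$ and $G(s,a)=\Delta(s,a)+\beta W(s,a)$. The *counterfactual Bellman operator* is
$$\mathcal Tv(s)=\log\mathbb E\big[\exp\{\Delta(s,a)+\beta Pv(s,a)\}\,\big|\,s\big].$$

**Lemma 1.** The function $W$ takes values in $[0,B]$, $\pi^{\rm cf}=\pi^*\rho$, and
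$$\mathbb E[W(s')-W(s,a)\mid s,a]=0,\qquad \mathbb E[\rho(s,a)-1\mid s]=0.\tag{2}$$

*Proof.* Subtracting the two Bellman equations gives $Q^{\rm cf}=Q^*+G$, so $\pi^{\rm cf}=\pi^*\rho$. Summing over actions gives (2), and hence $W=\mathcal TW$ on $\mathcal S$. The operator $\mathcal T$ is a sup-norm contraction that preserves $[0,B]$-valued functions, so its fixed point is $[0,B]$-valued. ∎

**Remark.** The reward plays no further role in the upper bounds. They therefore apply to KL-regularized offline RL with any unknown behavior policy as reference. In that setting, $B$ is the range of discounted returns divided by the temperature.

### 3.3 The critical exponent

Throughout, $p$ and $q$ are conjugate, meaning $1/p+1/q=1$. The same holds for $p^*,q^*$ and for $p_0,q_0$. Put
$$Tx=\beta x+(1-\beta)B,\qquad k_B(t)=\frac1{1-e^{-t}}+\frac1{B-t}.$$

**Definition 2.** The critical exponent $q^*(B,\beta)$ is the conjugate of
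$$p^*(B,\beta)=\min_{0<x<B}\ \frac{1}{Tx-x}\log\frac{e^{Tx}-1}{\beta(e^x-1)}=\min_{0<x<B}\ \frac1{Tx-x}\int_x^{Tx}k_B(t)\,dt.$$

Since $k_B>1$, we have $1<q^*<\infty$. Let $q_B>1$ solve $q_B-1/q_B+2\log q_B=B$.

**Lemma 2.**

(a) $B\,p^*(B,\beta)$ is nondecreasing in $B$.

(b) $q^*(B,\beta)<q_B$, and $q^*(B,\beta)\to q_B$ as $\beta\to1$.

(c) The minimum is attained at a point $x_*$ in a compact subset of $(0,B)$ that depends only on $B$.

(d) Let $\sigma=(e^{x_*}-1)/(e^{Tx_*}-1)$ and $F(x)=\log(1-\sigma+\sigma e^{Tx})$. Then $F$ is increasing and convex, $F(x_*)=x_*$, and
$$\lambda:=F'(x_*)=\beta\sigma e^{Tx_*-x_*}=(\beta\sigma)^{1/q^*}<1.$$

Part (d) describes the hardest example. A subscriber stays with probability $\sigma$ in each period, and the intervention pays her for staying. Tenure $n$ has weight proportional to $(\beta\sigma)^n$ in the data, but its influence on counterfactual welfare is the larger quantity $\lambda^n$.

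## 4 On-policy contraction framework

### 4.1 Contraction via admissible weights

By (2), transitions average $W$, whereas choices average $e^W$. We need a measure of error to which Jensen's inequality applies in both coordinates.

**Definition 3.** Let $p>1$ and $\vartheta\in(0,1]$. Let $f_1,f_2:[0,B]\to[0,1]$ be continuous and positive on $(0,B)$, with $f_i^{-1/p}$ integrable. The pair is *$(p,\vartheta)$-admissible* if:

(i) $f_1$ is concave and $f_2\le f_1$;

(ii) $u\mapsto u^pf_2(\log u)$ is concave on $[1,e^B]$;

(iii) $f_2(\delta+\beta x)\ge\beta^\vartheta f_1(x)$ for all $x\in[0,B]$ and $\delta\in[0,(1-\beta)B]$.

Its *links* are $\psi_i(x)=\int_0^xf_i(t)^{-1/p}\,dt$.

**Lemma 3.** If $1<p\le p^*(B,\beta)$, there is an explicit $(p,1)$-admissible pair that depends only on $p$ and $B$.

**Lemma 4.** For a $(p,\vartheta)$-admissible pair, let $\Theta_i(x,y)=|\psi_i(x)-\psi_i(y)|^q$. Then $\Theta_1$ is convex in $(x,y)$, $\Theta_2$ is convex in $(e^x,e^y)$, and $\Theta_1\le\Theta_2$. Moreover, for $\delta\in[0,(1-\beta)B]$,
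$$\Theta_2(\delta+\beta x,\delta+\beta y)\le\beta^{\,q-\vartheta(q-1)}\,\Theta_1(x,y).$$

**Theorem 5 (On-policy contraction).** For $q>1$, the following are equivalent.

(a) $q\ge q^*(B,\beta)$.

(b) There is a continuous $\psi$ on $[0,B]$, with a positive continuous derivative on $(0,B)$, such that
$$|\psi(\mathcal Tv(s))-\psi(\mathcal T\bar v(s))|^q\le\beta\,\mathbb E\big[\,|\psi(v(s'))-\psi(\bar v(s'))|^q\,\big|\,s\big]$$
for every MDP with discount factor $\beta$, every $\Delta$ as in Assumption 2, every state $s$, and all $v,\bar v:\mathcal S\to[0,B]$.

In particular, on the scale $\psi$, the operator $\mathcal T$ is a $\beta^{1/q}$-contraction in $L^q$ of any stationary distribution of $\pi^*$.

*Proof.* Assume (a), and take $\psi=\psi_2$ from Lemma 3. By Lemma 4 and Jensen's inequality,
$$\begin{aligned}\Theta_2(\mathcal Tv,\mathcal T\bar v)(s)&\le\mathbb E[\Theta_2(\Delta+\beta Pv,\Delta+\beta P\bar v)\mid s]\le\beta\,\mathbb E[\Theta_1(Pv,P\bar v)\mid s]\\&\le\beta\,\mathbb E[\Theta_1(v(s'),\bar v(s'))\mid s]\le\beta\,\mathbb E[\Theta_2(v(s'),\bar v(s'))\mid s].\end{aligned}$$

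Conversely, take a state $s$ with two actions. The first has probability $\sigma$, returns to $s$, and has $\Delta=(1-\beta)B$. The second has $\Delta=0$ and leads to an absorbing state, where we set $v=\bar v=0$. These probabilities are soft-optimal for $r=\log\pi^*$, and $\mathcal Tv(s)=F(v(s))$. Let $v(s)=x_*$ and $\bar v(s)\to x_*$. Then (b) gives $\lambda^q\le\beta\sigma=\lambda^{q^*}$, so $q\ge q^*$. ∎

### 4.2 Estimation via a score inequality

Estimation needs a little slack. Fix $q\ge2$ and $\kappa\in(0,1]$ with
$$(1+\kappa)^2p\le p^*(B,\beta).\tag{3}$$
Such a $\kappa$ exists whenever $q>q^*$. In the upper bounds, $c$ and $C$ denote positive constants with $1/c,\,C\le(2/\kappa)^K$, where $K$ depends only on $B$ and an upper bound for $q$. They do not depend on $\beta$, $N$ or the MDP. Set
$$p_0=(1+\kappa)p,\qquad \alpha=\frac q{q_0},\qquad \vartheta=\frac{p-1}{p_0-1}=\frac{q_0-1}{q-1},\qquad \iota=\frac\kappa{12q},\qquad \gamma=\beta^{1+\iota}.$$

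**Lemma 6.** There is a $(p_0,1)$-admissible pair of $4$-Lipschitz functions $f_1,f_2\ge c$. The pair $\tilde f_i=f_i^\vartheta$ is $(p,\vartheta)$-admissible. Each of $q-q_0$, $\alpha-1$ and $1-\vartheta$ is at least $4\iota$.

From now on, $\psi_i$ and $\tilde\psi_i$ denote the links of these two pairs. A subscript $z\in\mathcal X$ means index $1$ if $z$ is a state-action pair, and index $2$ if $z$ is a state.

**Lemma 7 (Automatic coverage).** Every $g\ge0$ on $\mathcal S\times\mathcal A$ satisfies $\mathbb E_{\rm cf}\,g\le C(\mathbb E_*g^q)^{1/q}$.

Thus $\|\cdot\|_q$ also controls errors under the counterfactual distribution. Next, define
$$M(y)=2-e^{2(y-B)},\qquad \Phi_i(x,y)=|\psi_i(x)-\psi_i(y)|^q\,M(y)^{1-\alpha}.$$

**Lemma 8.** The following hold on $[0,B]^2$.

(a) $c|x-y|^q\le\Phi_1\le\Phi_2$ and $|\partial_y\Phi_i|\le C|x-y|^{q-1}$. The derivative $\partial_y\Phi_i$ is continuous, and is $C$-Lipschitz in $x$.

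(b) Let $(d_x,d_y)=(x'-x,\ y'-y)$ if $i=1$, and $(d_x,d_y)=(e^{x'-x}-1,\ e^{y'-y}-1)$ if $i=2$. With the right side evaluated at $(x,y)$,
$$\Phi_i(x',y')\ge\Phi_i+d_x\,\partial_x\Phi_i+d_y\,\partial_y\Phi_i+c\,(d_y\,\partial_y\Phi_i)^2.$$

(c) $\Phi_2(\delta+\beta x,\delta+\beta y)\le\beta^{1+2\iota}\Phi_1(x,y)$ for $\delta\in[0,(1-\beta)B]$.

A *critic* is a function $h:\mathcal X\times[0,B]\to\mathbb R$ that is continuous in its second argument. Its *score* against a forecast $w:\mathcal X\to[0,B]$ on a transition $o=(s,a,s')$ is
$$S(h,w;o)=\gamma\,\underbrace{h\big((s,a),w(s,a)\big)\,[w(s')-w(s,a)]}_{S_1}+\underbrace{h\big(s,w(s)\big)\,[\rho_w(s,a)-1]}_{S_2}.\tag{4}$$
Each candidate $U:\mathcal X\to[0,B]$ defines the critic $h_U(z,y)=-\partial_y\Phi_z(U(z),y)$.

**Theorem 9 (Score inequality).** For every $w:\mathcal X\to[0,B]$, the score $S=S(h_W,w;o)$ satisfies
$$\mathbb E_*[S]\ \ge\ c\,\mathbb E_*[S^2]+c\,(1-\beta)\,\|w-W\|_q^q.$$

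**Remark.** This inequality plays the role that the Polyak–Łojasiewicz condition plays for GLADIUS. The score is linear in the sampled residuals, so there is no double-sampling bias. The critic $h_W$ detects every wrong forecast, so no separate critic class is needed. The term $\mathbb E_*[S^2]$ gives the optimal dependence on the horizon.

## 5 CORAL: Algorithm for counterfactual prediction

Define $\operatorname{root}(h)(z)$ as the smallest $y\in[0,B]$ with $h(z,y)\le0$, or as $B$ if there is none.

**Lemma 10.** If $w=\operatorname{root}(h)$, then $S(h,w;o)\le0$ for every $o$.

*Proof.* Consider either term of (4), with critic argument $z$. If $0<w(z)<B$, the critic vanishes by continuity. If $w(z)=0$, the critic is nonpositive and the residual is nonnegative. If $w(z)=B$, the critic is nonnegative and the residual is nonpositive. ∎

> **Algorithm 1: Counterfactuals by Online Root-finding Against a Learned critic (CORAL)**
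>
> **Require:** transitions $o_1,\dots,o_N$; a finite class $\mathcal F$ of functions $\mathcal X\to[0,B]$; a step size $\eta$.
>
> 1. Set $\mu_1(U)=1/|\mathcal F|$ for each $U\in\mathcal F$.
> 2. For $t=1,\dots,N$:
>    - **[Root step]** Set $w_t=\operatorname{root}\big(\sum_U\mu_t(U)\,h_U\big)$.
>    - **[Ascent step]** Set $\mu_{t+1}(U)=\mu_t(U)\,\{1+\eta S(h_U,w_t;o_t)\}$ for each $U$.
> 3. Return $\hat w=N^{-1}\sum_tw_t$.

Each round evaluates $w_t$ at three points only.

**Outcomes.** To estimate $Y$, fix $\hat w$ and run Algorithm 1 on $N$ fresh transitions. Use a finite class $\mathcal G$ of functions $\mathcal X\to[0,1]$ and forecasts $v:\mathcal X\to[0,1]$, with roots taken in $[0,1]$. The critics are
$$h_U(z,y)=q\,\operatorname{sgn}(U(z)-y)\,|U(z)-y|^{q-1}\,\tilde f_z(\hat w(z))^{1-q}.$$
In $S_2$, replace the residual by
$$\rho_{\hat w}(s,a)\,[(1-\beta)\chi(s,a)+\beta v(s,a)-v(s)].$$
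The proof of Lemma 10 is unchanged. Call the output $\hat v$.

### Special case: gradient updates when $q^*<2$

Take $q=2$, and let $\phi$ map $\mathcal X$ into the unit ball of a Hilbert space. Use the critics
$$h_\theta(z,y)=2\big(\langle\theta,\phi(z)\rangle-\tilde\psi_z(y)\big)\,\tilde\psi_z'(y).$$
The root step becomes $w_t(z)=\tilde\psi_z^{-1}(\langle\theta_t,\phi(z)\rangle)$, with the argument clipped to the range of the link. Replace the ascent step by
$$\theta_{t+1}=\theta_t+\eta\,\nabla_\theta S(h_\theta,w_t;o_t),$$
holding $w_t$ fixed. This is a temporal-difference update whose cost is linear in the number of features.

## 6 Theoretical guarantees

### 6.1 Upper bounds for CORAL

In this subsection, Assumptions 1 and 2 and condition (3) hold.

**Theorem 11 (Welfare and choice probabilities).** Let $\varepsilon_{\mathcal F}=\min_{U\in\mathcal F}\|U-W\|_\infty$. With a suitable step size $\eta=c$,
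$$\mathbb E\|\hat w-W\|_q^q\le\frac C{1-\beta}\left(\frac{\log|\mathcal F|}N+\varepsilon_{\mathcal F}\right).$$
Moreover, for any policy $\hat\pi$,
$$\mathbb E_{\rm cf}\sum_a\big|\hat\pi(a\mid s)\rho_{\hat w}(s,a)-\pi^{\rm cf}(a\mid s)\big|\le C\|\hat w-W\|_q+C\Big(\mathbb E_*\|\hat\pi(\cdot\mid s)-\pi^*(\cdot\mid s)\|_1^2\Big)^{1/q}.$$

Behavioral cloning supplies a suitable $\hat\pi$. Maximum likelihood over a finite class $\Pi\ni\pi^*$ achieves $\mathbb E_*\|\hat\pi-\pi^*\|_1^2=O(\log(|\Pi|/\delta)/N)$ with probability $1-\delta$ (Agarwal et al., 2020). Choice probabilities are therefore also estimated at the rate $N^{-1/q}$.

**Remark.** If a finite class $\mathcal Q$ contains $Q^*$ and $Q^{\rm cf}$, then pairs from $\mathcal Q$ yield a class $\mathcal F\ni W$ with $|\mathcal F|\le|\mathcal Q|^2$. For a class that is Lipschitz in $D$ bounded parameters, such as a neural network class, a $1/N$-net replaces $\log|\mathcal F|$ by $O(D\log N)$.

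**Theorem 12 (Outcomes).** Suppose $W\in\mathcal F$ and $Y\in\mathcal G$. With a suitable second-stage step size $\eta=c(1-\beta)$,
$$\big(\mathbb E\|\hat v-Y\|_q^q\big)^{1/q}\le\frac C{1-\beta}\left(\frac{\log(|\mathcal F||\mathcal G|)}{(1-\beta)N}\right)^{1/q}.$$

**Theorem 13 (Global convergence of the gradient version).** Let $q=2$, and suppose $\tilde\psi_z(W(z))=\langle\theta^*,\phi(z)\rangle$ for all $z$. If $\|\theta_1-\theta^*\|\le R$ and $\eta=R/\sqrt N$, then
$$\mathbb E\|\hat w-W\|_2^2\le\frac{CR}{(1-\beta)\sqrt N}.$$

### 6.2 Minimax optimality

Let $m$ be an integer with $1\le m\le(1-\beta)N$, and put
$$\tau=\frac m{(1-\beta)N},\qquad \bar q=\max\{2,q^*(B,\beta)\}.$$
The positive constants $c_B$, $C_B$ and $K_B$ depend only on $B$.

**Theorem 14 (Lower bound).** There is a family of $2^m$ finite two-action MDPs that share $r$, $\nu_0$, $Q^*$, $\pi^*$, $\Delta$ and $\chi$, and have the following property. For any estimators, each of the bounds
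$$\mathbb E\,\mathbb E_{\nu_0}|\hat w-W|\ge c_B\tau^{1/\bar q},\qquad \mathbb E\,\mathbb E_{\nu_0}|\hat v-Y|\ge c_B\tau^{1/\bar q},$$
$$\mathbb E\,\mathbb E_{\rm cf}\|\hat\pi^{\rm cf}(\cdot\mid s)-\pi^{\rm cf}(\cdot\mid s)\|_1\ge c_B(1-\beta)\,\tau^{1/\bar q}$$
holds for some member of the family. The same is true if the data are at most $(1-\beta)N$ complete episodes, each ending with probability $1-\beta$ after every transition.

Define the minimax risk
$$\mathfrak M=\sup_{\mathcal S,\mathcal A,\Delta,\ |\mathcal F|\le2^m}\ \inf_{\hat w}\ \sup_{\text{MDPs with }W\in\mathcal F}\ \mathbb E\,\mathbb E_{\nu_0}|\hat w(s)-W(s)|.$$

**Theorem 15 (Minimax rate of counterfactual prediction).** For every $B>0$ and $\beta\in[1/2,1)$,
$$c_B\,\tau^{1/\bar q}\ \le\ \mathfrak M\ \le\ C_B\,\tau^{1/\bar q}\log^{K_B}(e/\tau).$$
If $q^*<2$, the logarithm can be removed, with a constant that also depends on the gap $2-q^*$. Consequently, the root-$N$ rate is attainable at every discount factor if and only if $B\le3/2+2\log2$.

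*Proof.* The lower bound is Theorem 14, with $\mathcal F$ the set of welfare effects in the family.

For the upper bound, let $p_B=q_B/(q_B-1)$, which is less than $p^*$. Choose
$$\kappa=\min\{p_B^{1/4}-1,\ 1/\log(e/\tau)\},\qquad p=\min\{2,\ p^*/(1+\kappa)^2\}.$$
Then (3) holds. Also $p\ge\min\{2,\sqrt{p_B}\}$, so $q$ is bounded in terms of $B$. Since $1/q\ge1/\bar q-3\kappa$, we have $\tau^{1/q}\le e^3\tau^{1/\bar q}$. Theorem 11 now gives the bound, because its constant is at most $(2/\kappa)^K$.

If $q^*<2$, take $q=2$ and a fixed $\kappa$ instead. Finally, by Lemma 2(b), $q^*<2$ for all $\beta$ when $q_B\le2$, and $q^*>2$ for $\beta$ near $1$ when $q_B>2$. The condition $q_B\le2$ is $B\le3/2+2\log2$. ∎

## 7 Conclusion

Under realizability, the rate at which a payoff counterfactual can be learned is determined by the stake and the discount factor. The optimal exponent can be attained without recovering the reward or the transitions, and knowing the reward does not improve it.

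The results have limits. They cover logit shocks and known additive payoff changes, and do not cover changes in the transition kernel. Our constants grow rapidly with $B$, and a logarithmic gap remains when $q^*\ge2$. The dependence on $1-\beta$ is matched for welfare, whereas for choice probabilities and outcomes only the exponent is matched. The rate-optimal algorithm enumerates $\mathcal F$, and the gradient version has a slower, dimension-free guarantee.

## Appendix A: Technical Proofs

For $\nu>1$, let $H_\nu(a,b)=|a|^\nu b^{1-\nu}$ on $\mathbb R\times(0,\infty)$. It is the perspective of $|a|^\nu$, so it is jointly convex. It is also continuously differentiable and nonincreasing in $b$. We also use the bound $1-\beta^t\ge t(1-\beta)$ for $t\in[0,1]$.

### A.1 Proof of Lemma 2

(a) After rescaling, $Bp^*$ is the minimum over $\xi\in(0,1)$ of the average of
$$\frac B{1-e^{-Bt}}+\frac1{1-t}$$
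over $t\in[\xi,\beta\xi+1-\beta]$. The interval does not depend on $B$, and the integrand increases with $B$.

(b) The function $k_B$ is strictly convex. Its derivative $(B-t)^{-2}-e^t(e^t-1)^{-2}$ vanishes at $t=2\log q_B$, where $k_B=q_B/(q_B-1)$. Every average over an interval exceeds this value. The average over the interval starting at $2\log q_B$ converges to it as $\beta\to1$.

(c) Since $1/(1-e^{-t})\ge1/t$, the average over $[x,Tx]$ is at least
$$\max\Big\{\frac1{B-x},\ \frac1B\log\Big(1+\frac Bx\Big)\Big\}.$$
This diverges at both endpoints. At $x=B/2$, the average is at most $\max_{[B/2,3B/4]}k_B$. The claim follows by continuity.

(d) The values $F(x_*)$ and $F'(x_*)$ follow by substitution, and $F$ is a log-sum-exp of affine functions. Definition 2 gives $\beta\sigma=e^{-p^*(Tx_*-x_*)}$. Hence $\lambda=(\beta\sigma)^{1-1/p^*}$. ∎

### A.2 Proof of Lemma 3

Let $B_0=q-1/q+2\log q$. If $B<B_0$, replace $B$ by $B_0$. The hypothesis still holds by Lemma 2(b), and an admissible pair restricts to a smaller interval. We may therefore assume $B\ge B_0$.

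Let $A(x)=(e^x-1)e^{-px}$. The hypothesis $p\le p^*$ says that
$$\beta A(x)\le A(Tx)\qquad\text{for all }x\in[0,B].\tag{A1}$$
We have
$$A'(x)=-(p-1)e^{-px}(e^x-q),\qquad A''(x)=(p-1)^2e^{-px}(e^x-q^2).$$
Thus $A$ decreases beyond $\log q$. It is strictly concave up to $2\log q$ and strictly convex afterwards. On $(\log q,\infty)$, the ratio
$$D(x)=\frac{A(x)}{|A'(x)|}=\frac{(q-1)(e^x-1)}{e^x-q}$$
decreases from $+\infty$, and $D(2\log q)=q-1/q$.

*Construction.* The tangent to $A$ at $x>\log q$ vanishes at $x+D(x)$. Since $B\ge B_0$, there is $x_1\in(\log q,2\log q]$ whose tangent has the form $L(x)=\ell(B-x)$ with $\ell>0$. Define
$$f_1=\begin{cases}A&\text{on }[0,x_1],\\ L&\text{on }[x_1,B],\end{cases}\qquad f_2=\min\{A,L\}.$$
Both functions are positive on $(0,B)$ and vanish linearly at its endpoints, so $f_i^{-1/p}$ is integrable.

On $[0,2\log q]$, the difference $A-L$ is negative except at $x_1$. On $[2\log q,B]$ it is strictly convex, and it is positive at $B$. Hence there is a zero $x_2\in[2\log q,B)$ of $A-L$ such that
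$$A\le L\ \text{on }[0,x_2],\qquad A<L\ \text{on }(x_1,x_2),\qquad A\ge L\ \text{on }[x_2,B].$$

*Property (i).* The function $f_1$ is a concave arc continued by its tangent, and $f_2\le f_1$ by definition.

*Property (ii).* On $[1,e^{x_2}]$, we have $u^pf_2(\log u)=u-1$. At $e^{x_2}$ the slope does not increase, because $L'(x_2)\le A'(x_2)<0$. The same inequality gives
$$B-x_2=\frac{A(x_2)}{\ell}\le D(x_2)\le q-\frac1q=\frac{2p-1}{p(p-1)}.$$
Beyond $e^{x_2}$, the second derivative is therefore
$$\ell u^{p-2}\big[p(p-1)(B-\log u)-(2p-1)\big]\le0.$$

*Property (iii).* Note that $L(Tx)=\beta L(x)$. By (A1), $A(Tx_1)\ge\beta A(x_1)=L(Tx_1)$. Since $Tx_1>x_1$, this forces $Tx_1\ge x_2$. It follows that
$$\beta f_1(x)\le A(Tx)\qquad\text{for all }x\in[0,B].$$
Indeed, for $x\le x_1$ this is (A1). For $x>x_1$ we have $Tx\ge x_2$, so $\beta f_1(x)=L(Tx)\le A(Tx)$.

Now let $g=\delta+\beta x$, so that $g\le Tx$. Since $f_1\le L$, we have $\beta f_1(x)\le L(Tx)\le L(g)$. It remains to compare with $A(g)$.

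- If $g>x_1$, then $A(g)\ge A(Tx)\ge\beta f_1(x)$.
- If $g\le x_1$, concavity gives $A(g)=f_1(g)\ge\beta f_1(x)+(1-\beta)f_1\big(\delta/(1-\beta)\big)\ge\beta f_1(x)$.

In both cases $f_2(g)\ge\beta f_1(x)$. ∎

### A.3 Proof of Lemma 4

Let $f$ be positive and concave on an open interval, and let $\Psi'=f^{-1/p}$. By Jensen's inequality,
$$|\Psi(x)-\Psi(y)|^q=\min_\zeta\int_0^1H_q\big(\zeta'(t),f(\zeta(t))\big)\,dt,$$
where $\zeta$ ranges over $C^1$ paths from $x$ to $y$. The minimum is attained when $\Psi\circ\zeta$ is affine. The integrand is jointly convex in $(\zeta,\zeta')$. Taking convex combinations of optimal paths shows that the left side is jointly convex in $(x,y)$. Continuity extends this to the endpoints.

Taking $f=f_1$ proves that $\Theta_1$ is convex. Taking $f(u)=u^pf_2(\log u)$ gives $\Psi(e^x)=\psi_2(x)$ up to a constant, so $\Theta_2$ is convex in $(e^x,e^y)$. The inequality $f_2\le f_1$ gives $\Theta_1\le\Theta_2$. Finally, (iii) gives
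$$|\psi_2(\delta+\beta x)-\psi_2(\delta+\beta y)|=\beta\left|\int_y^xf_2(\delta+\beta t)^{-1/p}dt\right|\le\beta^{1-\vartheta/p}|\psi_1(x)-\psi_1(y)|.$$
Raise this to the power $q$ and use $q/p=q-1$. ∎

### A.4 Proof of Lemma 6

Let $B'=(1+\kappa)B$. Lemma 2(a) and (3) give $p_0\le p^*(B',\beta)$. Apply Lemma 3 to $(p_0,B')$, and evaluate the resulting functions at $x+\kappa B/2$ for $x\in[0,B]$. This shift preserves (i) and (ii). It preserves (iii) because it replaces $\delta$ by $\delta+(1-\beta)\kappa B/2\le(1-\beta)B'$.

We have $p_0\le4$ and $4/3\le q_0\le q$. In the construction, $|A'|\le p_0$ and $\ell=|A'(x_1)|$, which gives the Lipschitz bound. Also $A(x)\ge xe^{-4x}$, and
$$\ell\ge\frac{A(2\log q_0)}{\max\{B',\ q_0-1/q_0+2\log q_0\}}\ge c.$$
The evaluation points are at distance at least $\kappa B/2$ from both endpoints, so $f_i\ge c$.

For the pair $\tilde f_i$, properties (i) and (iii) are immediate. For (ii),
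$$u^p\tilde f_2(\log u)=u^{1-\vartheta}\big(u^{p_0}f_2(\log u)\big)^\vartheta$$
is a weighted geometric mean of nonnegative concave functions, and so is concave.

Finally, $q-q_0=\kappa p/((p-1)(p_0-1))\ge\kappa/3$. Both $\alpha-1$ and $1-\vartheta$ are at least $(q-q_0)/q\ge4\iota$. ∎

### A.5 Proof of Lemma 7

Property (ii) and $\mathbb E[e^G\mid s]=e^{W(s)}$ give
$$\mathbb E[\rho^p\tilde f_2(G)\mid s]\le\tilde f_2(W(s)).\tag{A2}$$
Using (i), then (iii), then (A2),
$$\mathbb E[\rho^p\tilde f_2(W(s'))\mid s]\le\mathbb E[\rho^p\tilde f_1(W(s,a))\mid s]\le\beta^{-\vartheta}\tilde f_2(W(s)).$$
Along a trajectory of $\pi^*$, let $\Lambda_t=\prod_{j<t}\rho(s_j,a_j)$. Iterating the last display and using $c\le\tilde f_2\le1$ gives $\mathbb E\Lambda_t^p\le C\beta^{-\vartheta t}$. Since $\rho\le e^B$, Hölder's inequality yields
$$\mathbb E_{\rm cf}\,g\le e^B(1-\beta)\sum_t\beta^t\,\mathbb E[\Lambda_t\,g(s_t,a_t)]\le C\left(\frac{1-\beta}{1-\beta^{1-\vartheta}}\right)^{1/p}(\mathbb E_*g^q)^{1/q}.$$
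The fraction is at most $1/(1-\vartheta)\le C$. ∎

### A.6 Proof of Lemma 8

Part (a) follows from $1\le\psi_1'\le\psi_2'\le C$, $1\le M\le2$, $|M'|\le2$ and $q\ge2$. Since $2q-2\ge q$, it also implies $(\partial_y\Phi_i)^2\le C\Phi_i$.

For (b), write $\Phi_i=H_\alpha(\Theta_i,M)$ with $\Theta_i=|\psi_i(x)-\psi_i(y)|^{q_0}$. By Lemma 4,
$$\Theta_i(x',y')-\Theta_i(x,y)\ge d_x\,\partial_x\Theta_i+d_y\,\partial_y\Theta_i.$$
For either definition of $d_y$,
$$M(y')-M(y)\le d_y\,M'(y)-e^{-2B}d_y^2.$$
For $i=1$ this follows from $M''\le-4e^{-2B}$. For $i=2$ it follows because $M$ is quadratic in $e^y$ and $e^y\ge1$.

Insert these two bounds into the tangent inequality for $H_\alpha$. Its first partial derivative is nonnegative, and its second equals $-(\alpha-1)\Phi_i/M$. We obtain the linear terms in (b), plus a remainder of at least
$$\tfrac12(\alpha-1)e^{-2B}\,\Phi_i\,d_y^2\ \ge\ c\,(d_y\,\partial_y\Phi_i)^2.$$

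For (c), concavity and $1\le M\le2$ give
$$M(\delta+\beta y)\ge\beta M(y)+1-\beta\ge\tfrac{1+\beta}2M(y)\ge\sqrt\beta\,M(y).$$
Lemma 4 gives $\Theta_2(\delta+\beta x,\delta+\beta y)\le\beta\,\Theta_1(x,y)$. The resulting factor is $\beta^{\alpha-(\alpha-1)/2}\le\beta^{1+2\iota}$. ∎

### A.7 Proof of Theorem 9

**Lemma 16.** Let $e$ be a function on $\mathcal X$. Suppose bounded functions $b_1,b_2$ satisfy $b_1(s,a)\ge c|e(s,a)|^q$ and $b_2(s)\ge c|e(s)|^q$. If
$$J_1\ge\mathbb E_*[b_1(s,a)-b_2(s')],\qquad J_2\ge\mathbb E_*[b_2(s)-\beta^{1+2\iota}b_1(s,a)],$$
then $\gamma J_1+J_2\ge c(1-\beta)\|e\|_q^q$, with a smaller constant $c$.

*Proof.* We have
$$\gamma J_1+J_2\ge\gamma(1-\beta^\iota)\,\mathbb E_*b_1+\big(\mathbb E_*b_2(s)-\gamma\,\mathbb E_*b_2(s')\big).$$
By (1), the term in parentheses is at least $(1-\beta)\mathbb E_{\nu_0}b_2$, and also at least $(1-\beta^\iota)\mathbb E_*b_2(s)$. Average these two bounds, and use $\gamma\ge1/4$ and $1-\beta^\iota\ge\iota(1-\beta)$. ∎

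To prove the theorem, take $b_1(s,a)=\Phi_1(W(s,a),w(s,a))$ and $b_2(s)=\Phi_2(W(s),w(s))$.

Apply Lemma 8(b) with $i=1$, moving from $(W(s,a),w(s,a))$ to $(W(s'),w(s'))$. The $d_x$ term has conditional mean zero by (2), and the $d_y$ term equals $-S_1$. Since $\Phi_1\le\Phi_2$,
$$\mathbb E_*[S_1-cS_1^2]\ge\mathbb E_*[b_1(s,a)-b_2(s')].$$

Now apply it with $i=2$, moving from $(W(s),w(s))$ to $(G(s,a),\ \Delta(s,a)+\beta w(s,a))$. Here $d_x=\rho-1$ has conditional mean zero, and the $d_y$ term equals $-S_2$. By Lemma 8(c),
$$\mathbb E_*[S_2-cS_2^2]\ge\mathbb E_*[b_2(s)-\beta^{1+2\iota}b_1(s,a)].$$

The theorem follows from Lemma 16 and $S^2\le2(\gamma S_1^2+S_2^2)$. ∎

### A.8 Proof of Theorem 11

The scores of all critics $h_U$ are bounded by $C$. Choose $\eta$ so that $|\eta S|\le1/2$ and $\eta$ is at most the constant in Theorem 9. The weights then remain positive.

The score is linear in the critic. By Lemma 10, the total weight $\sum_U\mu_t(U)$ never increases. Hence $\mu_{N+1}(U)\le1$, which means that
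$$\sum_{t=1}^N\log\big(1+\eta S(h_U,w_t;o_t)\big)\le\log|\mathcal F|\qquad\text{for every }U\in\mathcal F.\tag{A3}$$
Take the $U$ closest to $W$. By Lemma 8(a), replacing $h_U$ by $h_W$ changes each summand by at most $C\varepsilon_{\mathcal F}$.

We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $w_t$ is independent of $o_t$. Taking expectations in (A3) and applying Theorem 9 gives
$$c\,\eta(1-\beta)\sum_{t=1}^N\mathbb E\|w_t-W\|_q^q\le\log|\mathcal F|+CN\varepsilon_{\mathcal F}.$$
Convexity of $\|\cdot\|_q^q$ proves the first claim.

For the second claim, the sum over actions is at most
$$e^B\|\hat\pi(\cdot\mid s)-\pi^*(\cdot\mid s)\|_1+e^B\,\mathbb E\big[\,|\hat w(s)-W(s)|+|\hat w(s,a)-W(s,a)|\ \big|\ s\big].$$
Apply Lemma 7 and Jensen's inequality, and use $\|\hat\pi-\pi^*\|_1^q\le2^{q-2}\|\hat\pi-\pi^*\|_1^2$. ∎

### A.9 Proof of Theorem 12

Condition on $\hat w$. Fix a forecast $v$, and let $e=Y-v$. Let $S$ be the score of the critic of $Y$. Let $S^\circ=\gamma S_1^\circ+S_2^\circ$ be the same score with $W$ in place of $\hat w$. Put
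$$b_1(s,a)=H_q\big(e(s,a),\tilde f_1(W(s,a))\big),\qquad b_2(s)=H_q\big(e(s),\tilde f_2(W(s))\big).$$
The critic values in $S^\circ$ are the partial derivatives of $H_q$ in its first argument at these two points.

*Transitions.* Property (i) and Jensen's inequality, followed by the tangent inequality in the first argument, give
$$\mathbb E[b_2(s')\mid s,a]\ge H_q\big(Pe(s,a),\tilde f_1(W(s,a))\big)\ge b_1(s,a)-\mathbb E[S_1^\circ\mid s,a].$$

*Choices.* Since $Y(s)=\mathbb E[\rho\,((1-\beta)\chi+\beta Y(s,a))\mid s]$ and $\mathbb E[\rho\mid s]=1$,
$$\mathbb E[\rho\beta e(s,a)\mid s]-e(s)=-\mathbb E\big[\rho\,((1-\beta)\chi+\beta v(s,a)-v(s))\mid s\big].$$
Also $H_q(\rho a,\rho^pb)=H_q(a,b)$. Using (iii), then Jensen's inequality with (A2), then the tangent inequality,
$$\begin{aligned}\beta^{1+q-q_0}\,\mathbb E[b_1\mid s]&\ge\mathbb E\big[H_q(\rho\beta e(s,a),\ \rho^p\tilde f_2(G))\mid s\big]\\&\ge H_q\big(\mathbb E[\rho\beta e(s,a)\mid s],\ \tilde f_2(W(s))\big)\\&\ge b_2(s)-\mathbb E[S_2^\circ\mid s].\end{aligned}$$
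Since $q-q_0\ge2\iota$, Lemma 16 gives $\mathbb E_*S^\circ\ge c(1-\beta)\|e\|_q^q$.

*Plug-in error.* The functions $\tilde f_i$ are $C$-Lipschitz and at least $c$. Hölder's inequality and $|e|\le1$ therefore give
$$\mathbb E_*|S-S^\circ|\le C\|e\|_q^{q-1}\|\hat w-W\|_q,\qquad \mathbb E_*S^2\le C\|e\|_q^q.$$
Take $\eta$ to be a small enough constant multiple of $1-\beta$. Young's inequality then yields
$$\mathbb E_*[S-\eta S^2]\ge c(1-\beta)\|e\|_q^q-C(1-\beta)^{1-q}\|\hat w-W\|_q^q.$$
Applying (A3) to $Y\in\mathcal G$, as in Section A.8, gives
$$\mathbb E\|\hat v-Y\|_q^q\le\frac{C\log|\mathcal G|}{(1-\beta)^2N}+\frac{C\,\mathbb E\|\hat w-W\|_q^q}{(1-\beta)^q}.$$
Theorem 11 completes the proof. ∎

### A.10 Proof of Theorem 13

Let $\tilde\Theta_i(x,y)=|\tilde\psi_i(x)-\tilde\psi_i(y)|^2$. Then $h_{\theta^*}(z,y)=-\partial_y\tilde\Theta_z(W(z),y)$. By Lemmas 4 and 6, we have $|x-y|^2\le\tilde\Theta_1\le\tilde\Theta_2$. These functions also satisfy Lemma 8(c), and Lemma 8(b) without its last term. The argument of Section A.7 therefore gives
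$$\mathbb E_*S(h_{\theta^*},w;o)\ge c(1-\beta)\|w-W\|_2^2.$$

The score $S(h_\theta,w_t;o_t)$ is affine in $\theta$, with a gradient $g_t$ of norm at most $C$. By Lemma 10,
$$S(h_{\theta^*},w_t;o_t)\le\langle\theta^*-\theta_t,g_t\rangle=\frac{\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2}{2\eta}+\frac\eta2\|g_t\|^2.$$
The sum over $t$ is at most $CR\sqrt N$. Take expectations and use convexity. ∎

### A.11 Proof of Theorem 14

Take $x_*,\sigma,F,\lambda$ from Lemma 2. Let $u=x_*/B$ and $\xi_0=u(1-u)/2$. By Lemma 2(c), both $\xi_0$ and $\lambda\ge\beta\sigma$ are bounded below in terms of $B$. We choose an integer $n\ge0$ and $\xi\in(0,\xi_0]$ at the end.

*Construction.* There are two absorbing states, $\oplus$ and $\ominus$. There are $2m$ chains, indexed by $(i,j)\in\{1,\dots,m\}\times\{0,1\}$, each with states $0,\dots,n$. The initial distribution is uniform on the first states of the chains. For $\omega\in\{0,1\}^m$, call chain $(i,j)$ *boosted* if $j=\omega_i$.

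- At a state $l<n$, action 1 leads to $l+1$ and has $\Delta=(1-\beta)B$. Action 0 leads to $\ominus$ and has $\Delta=0$. The agent takes action 1 with probability $\sigma$.
- At state $n$, the agent chooses uniformly and $\Delta=(1-\beta)x_*$. Each action leads to $\oplus$ with probability $u$, and otherwise to $\ominus$. The exception is action 1 in a boosted chain, for which the probability is $u+\xi$.
- At the absorbing states, the agent chooses uniformly. We set $\Delta=(1-\beta)B$ at $\oplus$ and $\Delta=0$ at $\ominus$.

Set $r=\log\pi^*$ and $\chi=\mathbf 1\{s=\oplus\}$. Then $V^*=0$ and $Q^*=\log\pi^*$ for every $\omega$. Exactly $m$ chains are boosted, so the state-action marginal of $d^*$ does not depend on $\omega$.

*Separation.* We have $W(\oplus)=B$, $W(\ominus)=0$ and $W(l)=F(W(l+1))$. In an unboosted chain, $W=x_*$ throughout. In a boosted chain,
$$W(n)=x_*+\log\frac{1+e^{\beta B\xi}}2\ge x_*+\frac{\beta B\xi}2.$$
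Convexity of $F$ then gives $W(l)\ge x_*+\lambda^{n-l}\beta B\xi/2$.

The counterfactual probability of continuing is $\lambda/\beta$ in an unboosted chain. It increases with $W(l+1)$, so it is at least $\lambda/\beta$ in a boosted chain. Hence $Y(0)=\beta\lambda^nu$ in an unboosted chain, and $Y(0)\ge\beta\lambda^n(u+\xi/2)$ in a boosted one.

Each state $n$ has counterfactual occupancy at least $(1-\beta)\lambda^n/(2m)$. Its two possible counterfactual choice distributions are at $\ell_1$ distance $\tanh(\beta B\xi/2)\ge c_B\xi$.

*Information.* Flipping $\omega_i$ changes the transitions at two state-action pairs, each of mass $(1-\beta)(\beta\sigma)^n/(4m)$. The sum of the two Bernoulli divergences is
$$\xi\int_u^{u+\xi}\frac{dt}{t(1-t)}\le\frac{2\xi^2}{u(1-u)}.$$
The KL divergence between the two data laws is therefore at most
$$\frac{(\beta\sigma)^n\xi^2}{2\tau u(1-u)}.$$
An episode contains each of these pairs at most once, with probability $(\beta\sigma)^n/(4m)$. The same bound thus holds for $(1-\beta)N$ episodes.

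Suppose that $(\beta\sigma)^n\xi^2\le\tau\xi_0^2$. The divergence is then at most $1/32$. By Pinsker's inequality, the total variation distance is at most $1/8$.

*Assouad's argument.* Fix a chain $(i,j)$ and a target at one of its states. The target takes two values, at some distance $\Gamma$, according to $\omega_i$. Pair each $\omega$ with its flip in coordinate $i$. By the triangle inequality, the two expected errors sum to at least $7\Gamma/8$. The error averaged over $\omega$ is thus at least $7\Gamma/16$.

Summing over chains gives average risk at least $c_B\lambda^n\xi$ for $W$ and for $Y$. For $\pi^{\rm cf}$, it gives at least $c_B(1-\beta)\lambda^n\xi$.

*Choice of parameters.* If $q^*\le2$, take $n=0$ and $\xi=\xi_0\sqrt\tau$. If $q^*>2$, take $\xi=\xi_0$ and the least $n$ with $(\beta\sigma)^n\le\tau$. Then
$$\lambda^n=(\beta\sigma)^{n/q^*}\ge\lambda\,\tau^{1/q^*}.$$
In both cases $(\beta\sigma)^n\xi^2\le\tau\xi_0^2$ and $\lambda^n\xi\ge c_B\tau^{1/\bar q}$. ∎
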